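# Simplifying the Theory of Dependence-Adjusted Signal Proportion Estimation Through an Exact Error Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known correlations among test statistics can help to estimate the proportion of statistics that carry a signal. Bai and Jeng (2025) remove principal factors before applying a lower bound estimator, and their main theorem gives a region of sparsity, intensity and dependence in which the result is consistent. We prove this theorem in about a page. One exact formula for the estimation error gives both the lower bound property and consistency, and it treats the two components of the estimator together. Dependence enters through a covariance inequality, which we obtain by intersecting two arcs of a circle. The same formula handles estimated factors. Two examples show that calibration under the global null alone does not guarantee a lower bound.

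*Keywords*: Gaussian dependence, Lower confidence bound, Mean absolute correlation, Principal factors, Signal proportion

## 1 Introduction

In a study with thousands of tests, it is often possible to estimate how many effects are present even when they cannot be located. We work in the model

$$
(X_1,\dots,X_m)^T\sim N(\boldsymbol\mu,\boldsymbol\Sigma), \tag{1}
$$

where $\boldsymbol\Sigma$ is any known correlation matrix. Write $I_0=\{i:\mu_i=0\}$ for the noise coordinates and $I_1$ for the remaining $s$ coordinates. The target is $\pi=s/m$.

Meinshausen and Rice (2006), extending a proposal of Genovese and Wasserman (2004), constructed lower confidence bounds for $\pi$ under independence. Jeng (2023) studied these bounds under arbitrary covariance and proposed the maximum of two of them. Bai and Jeng (2025) combined that maximum with the principal factor approximation of Fan, Han and Gu (2012). Their main result, Theorem 3.1, establishes the lower bound property and the consistency of the adjusted estimator.

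Their proof passes through six lemmas (7.1, 7.2 and 7.4–7.7). It proves the lower bound and consistency by different decompositions and, like Jeng (2023), analyzes the two components separately. Each component needs its own threshold, a three-term expansion, and a comparison of the noise coordinates with a second, entirely null vector. The bounding sequences come from the normal comparison inequality of Li and Shao (2002), followed by Mills' ratio.

In this paper we start from the cancellation that Meinshausen and Rice use for the lower bound, but keep the term they discard, the proportion of missed signals. This gives an equality for the error of the combined estimator. On the event where the lower bound holds, the error is then at most a constant times the smaller penalty plus the missed proportion. Consistency therefore requires no further study of the noise, and one threshold suffices. We retain the union bound over the grid used by Bai and Jeng, and prove the required covariance bound directly. Apart from Markov's inequality and the bound $1-\Phi(t)\le e^{-t^2/2}$, the proof quotes nothing.

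Section 2 defines the estimators and Section 3 states the main theorem. Section 4 treats estimated factors, and Section 5 concludes. Proofs are in Section 6. The whole proof of the main theorem consists of Sections 6.1 and 6.2.

## 2 Lower bound estimators and bounding sequences

Let $m\ge3$, $p_t=1-\Phi(t)$, $\mathbb N=\{1,2,\dots\}$ and $\mathbb T=[\sqrt{\log\log m},\sqrt{5\log m}]\cap\mathbb N$. For statistics $\mathbf z=(Z_1,\dots,Z_m)$ and positive numbers $c_{m,0.5}$ and $c_{m,1}$, the discretized estimator is

$$
\hat\pi^*(\mathbf z)=\max_{\theta\in\{0.5,\,1\}}\ \max_{t\in\mathbb T}\ \frac{m^{-1}\sum_{i=1}^m\mathbb I\{Z_i>t\}-p_t-c_{m,\theta}\,p_t^{\theta}}{1-p_t}. \tag{2}
$$

The penalties are meant to dominate the noise fluctuation

$$
D(t)=\frac1m\sum_{i\in I_0}\big(\mathbb I\{Z_i>t\}-p_t\big).
$$

We call $c_{m,\theta}$ a *bounding sequence at level $\alpha/2$* if

$$
P\big(|D(t)|<c_{m,\theta}\,p_t^\theta\ \text{ for all }t\in\mathbb T\big)\ge1-\alpha/2. \tag{3}
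$$

This includes the sequences in Lemmas 7.1 and 7.2 of Bai and Jeng (2025). To see this, let $V_{n,\theta}$ be the maximum over the grid of $|n^{-1}\sum_i\mathbb I\{Z_i>t\}-p_t|/p_t^\theta$ for $n$ null statistics. Those lemmas use

$$
mc_{m,\theta}>(m-s)c_{m-s,\theta},\qquad P(V_{m-s,\theta}>c_{m-s,\theta})<\alpha/2,
$$

and their proofs take $V_{m-s,\theta}$ to be the statistic of the coordinates in $I_0$. Since $m|D(t)|\le(m-s)V_{m-s,\theta}\,p_t^\theta$, these two properties imply (3).

Under dependence it matters that the bound applies to $I_0$; see Proposition 4.1. The explicit sequences below satisfy (3) for every possible $I_0$.

## 3 Proportion estimation with dependence adjustment

### 3.1 Adjustment by principal factors

Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\boldsymbol\Sigma$, with orthonormal eigenvectors $\boldsymbol\gamma_j$. For $k=k_m$, let $\mathbf b_i^T$ be row $i$ of $(\sqrt{\lambda_1}\boldsymbol\gamma_1,\dots,\sqrt{\lambda_k}\boldsymbol\gamma_k)$. Following Fan, Han and Gu (2012), write

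$$
X_i=\mu_i+\mathbf b_i^T\mathbf W+K_i,
$$

where $\mathbf W\sim N(\mathbf 0,\mathbf I_k)$ is independent of the centered normal vector $(K_i)$. Provided $\|\mathbf b_i\|<1$, the adjusted statistics are

$$
Z_i=a_i(X_i-\mathbf b_i^T\mathbf W),\qquad a_i=(1-\|\mathbf b_i\|^2)^{-1/2}. \tag{4}
$$

They are jointly normal, with means $a_i\mu_i$, unit variances and a correlation matrix $\tilde{\boldsymbol\Sigma}$. Put $a_{\min}=\min_i a_i$ and $a_{\max}=\max_i a_i$.

### 3.2 Sparsity, intensity and dependence

We use the calibrations of Bai and Jeng (2025):

$$
\pi=m^{-\gamma},\qquad \mu_i=\mu=\sqrt{2h\log m}\ \ (i\in I_1),\qquad \rho:=\frac1{m^2}\sum_{i,j}|\tilde\Sigma_{ij}|=m^{-\tilde\eta}, \tag{5}
$$

with $\gamma\in(0,1)$, $h>0$ and $\tilde\eta\in[0,1]$. Their condition for consistency is

$$
a_{\min}^2h>h_*:=[\gamma-(\tilde\eta-\gamma)_+]_+=\min\{\gamma,(2\gamma-\tilde\eta)_+\}. \tag{6}
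$$

If $a_{\min}$ or $\tilde\eta$ varies with $m$, this strict inequality between exponents means $\liminf(a_{\min}^2h-h_*)>0$.

### 3.3 The main theorem

**Theorem 3.1** (Bai and Jeng, 2025). *Assume (1), (4) and (5), and let $\alpha\in(0,1)$.*

*(a) For any bounding sequences at level $\alpha/2$,*

$$
P(\hat\pi^*(\mathbf z)<\pi)\ge1-\alpha.
$$

*(b) The sequences*

$$
c_{m,1}=C_{1,\alpha}\sqrt{\log m},\qquad c_{m,0.5}=C_{0.5,\alpha}\sqrt{m^{-\tilde\eta}\log m} \tag{7}
$$

*are bounding sequences at level $\alpha/2$ whenever $C_{1,\alpha}\ge9/\alpha$ and $C_{0.5,\alpha}\ge\sqrt{5/\alpha}$.*

*(c) Let $\alpha=\alpha_m\to0$, and use any bounding sequences at level $\alpha_m/2$ of the form (7) whose constants are bounded or, more generally, at most $m^{o(1)}$. If (6) holds, then for every $\epsilon>0$,*

$$
P\big((1-\epsilon)\pi<\hat\pi^*(\mathbf z)<\pi\big)\to1.
$$

Bai and Jeng treat $C_{\theta,\alpha}$ as constants in their estimates. Part (c) says how fast they may grow as $\alpha_m\to0$. By (b), it accommodates every level with $\log(1/\alpha_m)=o(\log m)$. Some limit is unavoidable, since constants equal to $m^3$ make (2) negative for large $m$.

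The proof also applies to unequal signals $\mu_i\ge\mu$, and it yields the finite-sample bound (12) below.

**Remark.** A recent result, which our proofs do not use, shows that *any* fixed positive constants in (7) qualify for part (c). Wei (2026, Corollary 3.2) proves that the ordered one-sided $p$-values of $n$ jointly normal $N(0,1)$ variables satisfy $P(\min_j nP_{(j)}/j\le x)\le2ex$ for $0<x<1$. Once $c_{m,1}>1$, failure of the event in (3) for $\theta=1$ forces this minimum, computed on $I_0$, to be at most $1/c_{m,1}$. The failure probability therefore tends to zero. For $\theta=0.5$ the same conclusion follows from (11) below.

## 4 Adjustment with estimated principal factors

When $\mathbf W$ is unobserved, Bai and Jeng (2025) use

$$
\widehat{\mathbf w}\in\arg\min_{\boldsymbol\beta}\sum_{i=1}^m|X_i-\mathbf b_i^T\boldsymbol\beta|,\qquad \hat Z_i=a_i(X_i-\mathbf b_i^T\widehat{\mathbf w}).
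$$

Let $\hat\pi^*(\widehat{\mathbf z})$ denote (2) computed from the $\hat Z_i$ on the grid $\mathbb T'=[\sqrt{2h_*\log m},\sqrt{5\log m}]\cap\mathbb N$. Their estimators $\hat\pi_L^*$ and $\hat\pi_A^*$ both have this form and differ only in the choice of $c_{m,\theta}$. We use their conditions, in which $A_1,A_2,d$ are positive constants:

(C1′) $A_1\sqrt{m^{1-\tilde\eta}}\le a_{\min}\sqrt k\le a_{\max}\sqrt k\le A_2\sqrt{m^{1-2(\tilde\eta-\gamma)_+}/\log m}$.

(C2) $\sup_{\|\mathbf u\|=1}m^{-1}\sum_i\mathbb I\{|\mathbf b_i^T\mathbf u|\le d\}\to0$.

### 4.1 Consistency

**Lemma 4.1.** *Assume (1), (5) and (C2). If $\rho\to0$ and $\pi\le\sqrt\rho$ for large $m$, then $\|\widehat{\mathbf w}-\mathbf W\|=O_p(\sqrt\rho/a_{\min})$.*

**Theorem 4.1.** *Assume (1), (5), (C1′) and (C2), and fix $\epsilon>0$.*

*(a) If the $c_{m,\theta}$ are bounding sequences for $\mathbf z$ at level $\alpha/2$, then*

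$$
P\big(\hat\pi^*(\widehat{\mathbf z})<(1+\epsilon)\pi\big)\ge1-\alpha-o(1).
$$

*(b) Suppose that (6) holds, and that both constants in (7) tend to infinity and are at most $m^{o(1)}$. Then*

$$
P\big((1-\epsilon)\pi<\hat\pi^*(\widehat{\mathbf z})<\pi\big)\to1.
$$

Bai and Jeng choose the constants by Markov's inequality, so they diverge as $\alpha_m\to0$. With such constants, (b) gives the consistency assertions of both their Theorems 4.1 and 4.2. Part (a) is the asymptotic lower bound in their Theorem 4.2, without its stronger condition (C1″).

### 4.2 Calibration under the global null

One might choose $c_{m,\theta}$ using only the distribution of $V_{m,\theta}$ when $\boldsymbol\mu=\mathbf 0$. This is not sufficient.

**Proposition 4.1.** *For each of $\hat\pi^*(\mathbf z)$ and $\hat\pi^*(\widehat{\mathbf z})$, there are models satisfying (1) and (5), with $k=1$ and $m\to\infty$ along a subsequence, and a choice of $c_{m,0.5}$ with $mc_{m,0.5}$ increasing, such that:*

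- *$P(V_{m,0.5}>c_{m,0.5})\to0$ when $\boldsymbol\mu$ is replaced by $\mathbf 0$;*
- *with the signals present, the estimator exceeds $\pi$ with probability at least $1/2-o(1)$, whatever $c_{m,1}$ is.*

The first example explains why (3) refers to $I_0$. The second shows that the finite-sample lower bound asserted for $\hat\pi_L^*$ in Theorem 4.1 of Bai and Jeng needs an additional assumption, because the signals can shift the noise coordinates through $\widehat{\mathbf w}$.

## 5 Conclusion

The error of the adjusted estimator is determined by the penalty, the noise fluctuation and the missed signals. A bounding sequence controls the second by the first, so consistency reduces to finding one threshold where the penalty and the missed proportion are both $o(\pi)$. Condition (6) provides such a threshold. Estimating the factors adds only the statistics that fall in a short interval around each threshold. We leave open how best to obtain a finite-sample lower bound with estimated factors.

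## 6 Appendix: Proofs

### 6.1 A preliminary lemma

The following inequality is known: it follows from Gebelein (1941) for $r\ge0$ and from Plackett (1954) for $r<0$. The proof extends to $t>0$ the classical picture behind the quadrant formula of Sheppard (1899).

**Lemma 6.1.** *If $U,V$ are jointly normal $N(0,1)$ variables with correlation $r$, and $t\ge0$, then*

$$
\operatorname{Cov}(\mathbb I\{U>t\},\mathbb I\{V>t\})\le r_+\,p_t(1-p_t).
$$

**Proof.** Realize $U$ and $V$ as the projections of a standard normal point of the plane on two unit vectors. Take the right angle as the unit of angle, and let $x\in[0,2]$ be the angle between the vectors, so that $r=\cos(x\cdot90^\circ)$.

Given its distance from the origin, the point is uniform on a circle. On this circle, $\{U>t\}$ and $\{V>t\}$ are arcs centered at the two directions. They have a common angular length $\ell\in[0,2]$ that does not depend on $x$, so their overlap has length $(\ell-x)_+$. Hence

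$$
f(x):=P(U>t,V>t)=\tfrac14E(\ell-x)_+
$$

is convex and nonincreasing. Since $f(0)=p_t$ and $f(1)=p_t^2$, we get $f(x)-p_t^2\le(1-x)_+\,p_t(1-p_t)$. Finally, $(1-x)_+\le r_+$ because the cosine is concave in the first quadrant. ∎

Summing the lemma over pairs in $I_0$, and using the triangle inequality for the first moment, gives

$$
E\,D(t)^2\le\rho\,p_t,\qquad E|D(t)|\le2p_t. \tag{8}
$$

### 6.2 Proof of Theorem 3.1

Define the smaller penalty and the missed proportion by

$$
q(t)=\min\{c_{m,1}p_t,\ c_{m,0.5}\sqrt{p_t}\},\qquad M(t)=\frac1m\sum_{i\in I_1}\mathbb I\{Z_i\le t\}.
$$

Substituting $m^{-1}\sum_i\mathbb I\{Z_i>t\}=(1-\pi)p_t+D(t)+\pi-M(t)$ into (2) gives the identity

$$
\pi-\hat\pi^*(\mathbf z)=\min_{t\in\mathbb T}\frac{q(t)-D(t)+M(t)}{1-p_t}. \tag{9}
$$

**Part (a).** By (3), with probability at least $1-\alpha$ we have $|D(t)|<q(t)$ throughout $\mathbb T$. On this event, since $M(t)\ge0$ and $p_t\le1/2$, identity (9) yields

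$$
0<\pi-\hat\pi^*(\mathbf z)\le4q(t)+2M(t)\qquad\text{for every }t\in\mathbb T. \tag{10}
$$

The left inequality proves (a).

**Part (b).** By (8), Markov's inequality and $|\mathbb T|\le\sqrt{5\log m}$, the events in (3) for $\theta=1$ and $\theta=0.5$ fail with probabilities at most

$$
\frac{2|\mathbb T|}{c_{m,1}}\le\frac{2\sqrt5}{C_{1,\alpha}}\qquad\text{and}\qquad\frac{\rho|\mathbb T|}{c_{m,0.5}^2}\le\frac{\sqrt5}{C_{0.5,\alpha}^2\sqrt{\log m}}. \tag{11}
$$

Both are less than $\alpha/2$ for the stated constants.

**Part (c).** We have $EM(t)\le\pi\,\Phi(t-a_{\min}\mu)$. So for any $t\in\mathbb T$ with $8q(t)\le\epsilon\pi$, (10) and Markov's inequality give

$$
P\big((1-\epsilon)\pi<\hat\pi^*(\mathbf z)<\pi\big)\ge1-\alpha-\frac4\epsilon\,\Phi(t-a_{\min}\mu). \tag{12}
$$

By (6), there is a fixed $\delta\in(0,1/2]$ with $a_{\min}^2h\ge h_*+2\delta$ for large $m$. Take

$$
t_m=\Big\lceil\sqrt{2(h_*+\delta)\log m}\,\Big\rceil .
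$$

Since $0\le h_*<1$, for large $m$ we have $t_m\in\mathbb T$ and $a_{\min}\mu-t_m\ge\frac\delta2\sqrt{\log m}-1\to\infty$. Also $p_{t_m}\le m^{-h_*-\delta}$, and $h_*$ is at least one of $\gamma$ and $2\gamma-\tilde\eta$. Therefore

$$
\frac{q(t_m)}\pi\le m^{o(1)}\min\big\{m^{\gamma-h_*-\delta},\ m^{(2\gamma-\tilde\eta-h_*-\delta)/2}\big\}\le m^{-\delta/2+o(1)}\to0.
$$

Thus (12) applies at $t_m$ for large $m$, and its right side tends to one. ∎

### 6.3 Proof of Theorem 4.1

Put $\kappa=m^{-(\tilde\eta-\gamma)_+}=\min\{1,\rho/\pi\}$. Comparing the two ends of (C1′) gives $\sqrt\rho=O(\kappa/\sqrt{\log m})$. Hence $\rho$ and $\pi^2/\rho$ are both $O(1/\log m)$, and Lemma 4.1 applies. Together with (C1′), it gives

$$
\Delta:=\max_i|\hat Z_i-Z_i|\le a_{\max}\|\widehat{\mathbf w}-\mathbf W\|=O_p\big(a_{\max}\sqrt{k/m}\big)=O_p\big(\kappa/\sqrt{\log m}\big).
$$

For large $m$ we also have $m^{-h_*}=\pi/\kappa=\max\{\pi,\pi^2/\rho\}=O(1/\log m)$. Thus $\mathbb T'\subset\mathbb T$, and $t_0=\min\mathbb T'$ satisfies $t_0\to\infty$ and $\kappa e^{-t_0^2/2}\le\pi$.

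Let $\sigma(t)=\min\{p_t,\sqrt{\rho p_t}\}$. On $\mathbb T'$ we have $\kappa^2p_t\le\kappa\pi\le\rho$ and $p_t\le e^{-t^2/2}/t$. As $\kappa\le1$, it follows that

$$
\kappa p_t\le\sigma(t)\quad(t\in\mathbb T'),\qquad \sum_{t\in\mathbb T'}\kappa p_t\le\frac{2\pi}{t_0}=o(\pi). \tag{13}
$$

For $t\ge1$ the normal density satisfies $\phi(t)\le2tp_t$. So for $0<u\le1$,

$$
P\big(|N(0,1)-t|\le u\big)\le2u\,\phi(t-u)\le4tu\,e^{tu}p_t. \tag{14}
$$

Let $\hat D$ and $\hat M$ be the versions of $D$ and $M$ built from the $\hat Z_i$. Fix $B>0$ and put $u=B\kappa/\sqrt{\log m}$. On the event $\{\Delta\le u\}$,

$$
|\hat D(t)-D(t)|\le R(t):=\frac1m\sum_{i\in I_0}\mathbb I\{|Z_i-t|\le u\}.
$$

Since $tu\le\sqrt5B\kappa$, (14) gives $ER(t)\le C_B\kappa p_t$ for large $m$, where $C_B$ depends only on $B$. We can make $\limsup P(\Delta>u)$ arbitrarily small by increasing $B$. Hence (8), (13) and Markov's inequality show that

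$$
\sum_{t\in\mathbb T'}|\hat D(t)-D(t)|=o_p(\pi),\qquad\sum_{t\in\mathbb T'}\frac{|\hat D(t)|}{\sigma(t)}=O_p(\sqrt{\log m}). \tag{15}
$$

Identity (9) is algebraic, so it holds with $\widehat{\mathbf z},\hat D,\hat M,\mathbb T'$. When $|D|<q$ on $\mathbb T$, it gives $\hat\pi^*(\widehat{\mathbf z})-\pi\le2\max_{\mathbb T'}|\hat D-D|$. The first part of (15) now proves (a).

For (b), note that $q(t)\ge\min_\theta C_{\theta,\alpha}\cdot\sqrt{\log m}\,\sigma(t)$. By the second part of (15), $|\hat D|<q$ on $\mathbb T'$ with probability tending to one, and then (10) holds for the estimated statistics. The threshold $t_m$ of Section 6.2 lies in $\mathbb T'$ and has $q(t_m)=o(\pi)$. Finally, on $\{\Delta\le1\}$ we have $\hat M(t_m)\le M(t_m+1)$, which is $o_p(\pi)$ by Markov's inequality. ∎

### 6.4 Proof of Lemma 4.1

As in Fan, Han and Gu (2012) and Bai and Jeng (2025), convexity reduces the problem to a sphere. A finite net will give uniformity on that sphere, because (C2) forces $k$ to be bounded. Indeed, applying (C2) to the coordinate vectors gives $kd^2/2\le m^{-1}\sum_i\|\mathbf b_i\|^2\le1$ for large $m$. So the unit sphere of $\mathbb R^k$ has a $(d/2)$-net $\mathcal U$ of bounded size.

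Fix $B>0$, and put $\zeta=B\sqrt\rho$ and $\omega=4\zeta/(d\,a_{\min})$. The convex function

$$
L(\boldsymbol\beta)=\frac1m\sum_{i=1}^m\big(|Z_i/a_i-\mathbf b_i^T\boldsymbol\beta|-|Z_i/a_i|\big)
$$

vanishes at zero and is minimized at $\widehat{\mathbf w}-\mathbf W$. If $L>0$ on the sphere of radius $\omega$, then $\|\widehat{\mathbf w}-\mathbf W\|<\omega$.

For $\mathbf u\in\mathcal U$, let $J_{\mathbf u}=\{i\in I_0:|\mathbf b_i^T\mathbf u|>d\}$, and define

$$
N_{\mathbf u}=\frac1m\sum_{i\in J_{\mathbf u}}\mathbb I\{0<Z_i\operatorname{sgn}(\mathbf b_i^T\mathbf u)\le\zeta\},\qquad \mathbf S=\frac1m\sum_{i=1}^m\mathbf b_i\operatorname{sgn}Z_i .
$$

We use a weak form of the identity of Knight (1998):

$$
|y-x|-|y|\ge-x\operatorname{sgn}y+|x|\,\mathbb I\{0<y\operatorname{sgn}x\le|x|/2\}.
$$

When the indicator is zero, this is convexity. Otherwise the right side is zero and the left side is $|x|-2|y|\ge0$.

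Given $\|\boldsymbol\beta\|=\omega$, choose $\mathbf u\in\mathcal U$ within $d/2$ of $\boldsymbol\beta/\omega$. For $i\in J_{\mathbf u}$, the number $\mathbf b_i^T\boldsymbol\beta$ has the sign of $\mathbf b_i^T\mathbf u$ and modulus at least $\omega d/2\ge2\zeta/a_i$. Therefore

$$
L(\boldsymbol\beta)/\omega\ge(d/2)N_{\mathbf u}-\|\mathbf S\|.
$$

Since $\zeta\to0$, $\phi(0)>1/3$ and $|J_{\mathbf u}|/m\to1$ uniformly, we have $EN_{\mathbf u}\ge\zeta/3$ for large $m$. Each $N_{\mathbf u}$ is a difference of two exceedance proportions, and sign changes preserve absolute correlations. So Lemma 6.1 gives $E|N_{\mathbf u}-EN_{\mathbf u}|\le2\sqrt\rho$.

The same lemma at $t=0$, applied to $(Z_i,\pm Z_j)$, gives $|E\operatorname{sgn}Z_i\operatorname{sgn}Z_j|\le|\tilde\Sigma_{ij}|$ for $i,j\in I_0$. Thus $E\|\mathbf S\|\le\sqrt\rho+\pi\le2\sqrt\rho$. For large $m$, Markov's inequality now yields

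$$
P(\|\widehat{\mathbf w}-\mathbf W\|\ge\omega)\le P\Big(\|\mathbf S\|+\frac d2\sum_{\mathbf u\in\mathcal U}|N_{\mathbf u}-EN_{\mathbf u}|\ge\frac{d\zeta}6\Big)\le\frac{6(2+d|\mathcal U|)}{dB}.
$$

The right side is arbitrarily small for large $B$. ∎

### 6.5 Proof of Proposition 4.1

Let $G,e_1,e_2,\dots$ be independent standard normal variables.

**True factors.** Let $m$ run through large even eighth powers, and put $s=m^{7/8}$ and $r=m^{-1/2}$. Set $Y_i=\sqrt r\,G+\sqrt{1-r}\,e_i$ for $i\le s$, and $Y_i=e_i$ for $s<i\le m/2$. Let $\mathbf R$ be the correlation matrix of $(\mathbf Y,-\mathbf Y)$. We have $\mathbf R\mathbf 1=\mathbf 0$, and all eigenvalues of $\mathbf R$ are less than $m$. So $\boldsymbol\Sigma=(\mathbf R+\mathbf 1\mathbf 1^T)/2$ with $k=1$ gives $\tilde{\boldsymbol\Sigma}=\mathbf R$. A related sign pattern appears in Delattre and Roquain (2016).

Under the global null, the exceedance count is $\sum_i\mathbb I\{|Y_i|>t\}$. Mehler's formula states that $\operatorname{Cov}(g(U),g(V))=\sum_{j\ge1}g_j^2r^j$ for a standard normal pair with correlation $r$, where the $g_j$ are the orthonormal Hermite coefficients of $g$. For even $g$ this is at most $r^2\operatorname{Var}g(U)$. The count therefore has variance at most $2p_t(m/2+s^2r^2)\le2mp_t$. With $c_{m,0.5}=\sqrt{(\log m)/m}$, we obtain

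$$
P(V_{m,0.5}>c_{m,0.5})\le2|\mathbb T|/\log m\to0.
$$

Now put signals with $h=2$ on the coordinates $-Y_1,\dots,-Y_s$, and let $t=\min\mathbb T$. A union bound gives $P(M(t)=0)\to1$. Given any value $G>0$, the variable $mD(t)$ has variance at most $m$ and mean

$$
s\Big\{\Phi(t)-\Phi\Big(\frac{t-\sqrt r\,G}{\sqrt{1-r}}\Big)\Big\}\sim s\sqrt r\,G\,\phi(t)=m^{5/8-o(1)}.
$$

Since $mq(t)\le\sqrt{m\log m}$, Chebyshev's inequality and (9) give $P(\hat\pi^*(\mathbf z)>\pi)\ge1/2-o(1)$.

**Estimated factors.** Let $m$ run through fourth powers, with $\gamma=1/4$ and $h=1$. Put $v_i=1$ on $I_0$ and $v_i=-1$ on $I_1$, and let $X_i=\mu_i+v_i(G+e_i)/\sqrt2$. Then $\boldsymbol\Sigma=(\mathbf I+\mathbf v\mathbf v^T)/2$. For $k=1$ we have $\rho=2/m$, so $h_*=0$ and $1\in\mathbb T'$. The least absolute deviation fit gives

$$
\hat Z_i=\sqrt{\frac m{m-1}}\,\big\{\sqrt2\mu_i+v_i(e_i-H)\big\},
$$

where $H$ is a median of the numbers $e_j-\sqrt2\mu_j$. Take $c_{m,0.5}=m^{-1/3}$.

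Under the global null, $H=O_p(m^{-1/2})$. Hence $\max_i|\hat Z_i-v_ie_i|\le m^{-2/5}$ with probability tending to one. Applying (8) and (14) to the independent variables $v_ie_i$ and summing over the grid gives $V_{m,0.5}=O_p(m^{-2/5}\log m)=o_p(c_{m,0.5})$.

With the signals present, the fraction of $j$ with $e_j-\sqrt2\mu_j\le-\pi/2$ has mean $1/2+\{1-\phi(0)+o(1)\}\pi/2$ and standard deviation at most $m^{-1/2}=o(\pi)$. The corresponding fraction at $-1$ tends in probability to $\Phi(-1)$. So $-1\le H\le-\pi/2$ with probability tending to one.

On this event, every noise coordinate with $e_i>1-\pi/2$ has $\hat Z_i>1$, as does every signal coordinate with $e_i<\sqrt2\mu-2$. Consequently

$$
\hat D(1)\ge\{\phi(1)/2-o_p(1)\}\pi,\qquad \hat M(1)=o_p(\pi),\qquad q(1)\le m^{-1/3}=o(\pi).
$$

By (9), $P(\hat\pi^*(\widehat{\mathbf z})>\pi)\to1$. ∎

## References

Bai, J. and X. J. Jeng (2025). Enhancing signal proportion estimation through leveraging arbitrary covariance structures. arXiv:2507.11922.

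Delattre, S. and E. Roquain (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22, 302–324.

Fan, J., X. Han and W. Gu (2012). Estimating false discovery proportion under arbitrary covariance dependence. *Journal of the American Statistical Association* 107, 1019–1035.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Zeitschrift für Angewandte Mathematik und Mechanik* 21, 364–379.

Genovese, C. and L. Wasserman (2004). A stochastic process approach to false discovery control. *Annals of Statistics* 32, 1035–1061.

Jeng, X. J. (2023). Estimating the proportion of signal variables under arbitrary covariance dependence. *Electronic Journal of Statistics* 17, 950–979.

Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

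Li, W. V. and Q.-M. Shao (2002). A normal comparison inequality and its applications. *Probability Theory and Related Fields* 122, 494–508.

Meinshausen, N. and J. Rice (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Annals of Statistics* 34, 373–393.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. *Philosophical Transactions of the Royal Society A* 192, 101–167.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
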